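# Conditionally Tight Running Times for Approximating Asymmetric k-Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric k-Center has a polynomial-time O(log* n)-approximation, and Chuzhoy et al. proved that ratio log* n − O(1) is hard. We study how much time a better ratio costs. Let tow(r) be a tower of r twos. We give a randomized algorithm with ratio r + 9 and running time 2^{k/tow(r)}·poly(n). We then show that ratio r cannot be achieved in time 2^{n/tow(r+O(1))}·poly(n), for r up to log* n − O(1), provided that exponentially secure pseudorandom generators with linear stretch and constant locality exist. Unconditionally, for every fixed r, the Sum-of-Squares relaxation of degree n/tow(r+O(1)) has integrality gap greater than r.

We also consider solutions with twice the optimal radius and extra centers. Under the randomized Exponential Time Hypothesis, the number of centers achievable in polynomial time is (1/2 ± o(1))·k ln k. Under the same hypothesis, for fixed 0 < α < 1/2, the time needed to find αk ln k such centers is exp(k^{1−α±o(1)})·poly(n).

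## 1. INTRODUCTION

An instance of Asymmetric k-Center is an integer k and a set V of n points, with nonnegative distances d(u,v) that obey the directed triangle inequality. The *radius* of a set Z of centers is max_v min_{u∈Z} d(u,v), and OPT is the least radius of k centers. An *(r,β)-approximation* returns at most βk centers of radius at most r·OPT. Algorithms may be randomized, with success probability 2/3. We write log for the binary logarithm, and put tow(0) = 1 and tow(r+1) = 2^{tow(r)}.

Panigrahy and Vishwanathan [20] obtained ratio O(log* n), and Archer [3] obtained O(log* k). Chuzhoy et al. [5] ruled out ratio log* n − O(1) unless NP ⊆ DTIME(n^{log log n}), and gave a matching integrality gap for Archer's linear program. Halperin, Kortsarz and Krauthgamer [13] proved closely related bounds.

These results say little about slower algorithms. To create a fixed gap r, the reduction of [5] turns a formula of size N into N^{a(r)} points, where a(r) grows rapidly. The Exponential Time Hypothesis therefore yields only a bound of about exp(n^{1/a(r)}). Trade-offs between time and ratio have been studied for Set-Cover [6]. We know of no earlier tight trade-off, and no Sum-of-Squares lower bound, for Asymmetric k-Center.

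Our conditional results each use one of two hypotheses.

**Randomized ETH** [15]. No randomized algorithm decides 3SAT on formulas with N clauses in time 2^{o(N)}.

**Hypothesis G.** There are constants γ > 0 and q₀, and functions G_N: {0,1}^N → {0,1}^{2N}, with two properties. Each output bit depends on at most q₀ input bits. For all large N, no circuit of size 2^{γN} distinguishes G_N(uniform) from uniform with advantage 1/N.

Local generators with linear stretch were linked to inapproximability by Applebaum, Ishai and Kushilevitz [2]. Applebaum [1] constructs exponentially secure ones from exponentially hard local one-way functions that are almost regular.

### 1.1 Our results

In the first three items, β is any fixed positive integer and c is a constant that does not depend on r.

- Ratio r + 9 is achievable in time 2^{k/tow(r)}·poly(n) (Theorem 5.1). Under Hypothesis G, there is no (r,β)-approximation in time 2^{n/tow(r+c)}·poly(n), as long as tow(r+c) ≤ n (Theorem 3.1). Since k ≤ n, the bounds match up to an additive constant in r, whether time is measured in n or in k.
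- Under the randomized ETH, there is no (log* n − c, β)-approximation in time 2^{n^{1−ε}}, for any ε > 0 (Theorem 3.2).
- Unconditionally, for fixed r, the Sum-of-Squares relaxation of degree n/tow(r+c) has gap r + 1, even against βk centers (Theorem 3.3).
- Radius 2·OPT is achievable in polynomial time with (1/2 + o(1))·k ln k centers. For fixed 0 < α < 1/2 and ε > 0, and large k, it is achievable with αk ln k centers in time 2^{k^{1−α+ε}}·poly(n) (Theorem 5.2). Under the randomized ETH, both the constant 1/2 and the exponent 1 − α are optimal (Theorem 4.1).

We do not know how to derive the first lower bound from ETH or Gap-ETH.

### 1.2 Techniques

We keep the layered graph of [5], in which the hyperedges of one covering instance become the vertices of the next. We replace both the covering instances and the way they are joined, so that the whole graph has linear size for fixed r.

Each new vertex is attached to an independently sampled hyperedge of the preceding layer. For a fixed choice of centers, the unreached vertices of the new layer then form a random set. So we only need hypergraphs in which a *random* set contains many hyperedges, with a failure probability small enough for a union bound over the centers.

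We build such hypergraphs from constraint systems that remain unsatisfiable when variables receive short lists of values, a notion related to that of Barto and Kozik [4]. A few random hash functions take the place of the biased long code of Dinur, Guruswami and Khot [8]. Different constraint systems give the different lower bounds.

The sharp result for radius two needs a system of nearly linear size that withstands lists of polynomial length. We obtain it by decoding a tensor code from a small random grid, an idea from list decoding [11, 14]. The first layer of that reduction is a form of Feige's Set-Cover construction [9, 17].

**Organization.** Section 2 constructs the hypergraphs. Section 3 composes them and derives the time bounds and the integrality gap. Section 4 treats radius two. Section 5 gives the algorithms.

## 2. HYPERGRAPH COVER FROM LIST-SOUND SYSTEMS

A *system* Ψ consists of:

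- variables x with positive integer weights ω_x, of total weight W;
- a label set Σ, with b = log|Σ| ≥ 1;
- a distribution over *tests*, each a predicate on between 1 and q variables.

It is *satisfiable* if some labeling passes all tests. Lists L(x) ⊆ Σ *refute* a test if no choice of labels from the lists passes it.

We call Ψ *(t,ρ)-sound* if the following holds. Erase any set of variables of total weight less than ρW, and give the others any lists with Σ_x ω_x|L(x)| ≤ tW. Then, with probability at least 1/2, a random test reads no erased variable and is refuted. Throughout, t and 1/ρ are positive integers.

Given Ψ, t, ρ and a positive integer Δ, we define a random hypergraph. Put

η = ρ/t and ℓ = ⌈(2/η) ln(2q|Σ|)⌉.

For every variable x and every j ∈ [Δω_x], choose an independent uniformly random function h_{x,j}: Σ → [1/η]. The vertices, called *literals*, are the triples (x,j,v) with v ∈ [1/η]. Such a literal *contains* the label σ if h_{x,j}(σ) = v. It is *true* under a labeling if it contains the label of x. Every labeling makes exactly ΔW literals true.

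Hyperedges are produced by the following *sampler*.

1. Draw a test. For each of its variables x, draw ℓ literals of x uniformly and independently.
2. Let L′(x) be the set of labels contained in none of the literals drawn for x.
3. If the lists L′ refute the test, return the set of drawn literals. Otherwise return ⊥.

Step 3 requires at most 2^{qb} evaluations of the test.

**Theorem 2.1.**

1. *If a labeling passes a test, then every hyperedge drawn from that test includes a true literal.*
2. *Suppose Ψ is (t,ρ)-sound and δΔ ≥ 64b. Let U include each literal with probability at least δ, independently of the other literals and of the hash functions. Then, except with probability 2exp(−tδΔW/64) over U and the hash functions, the sampler returns a hyperedge inside U with probability at least*

   δ′ = (δ/2)^{qℓ}/4.

### 2.1 Proof of Theorem 2.1

For the first part, the lists L′ refute the test, so some variable x has its label outside L′(x). One of the literals drawn for x is then true.

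For the second part, let λ = δΔ/32, so that λ ≥ max(2, ln|Σ|). Variable x has Δω_x/η literals. Let n_x of them lie in U, and erase x if n_x < δΔω_x/(2η). By the Chernoff bound this has probability at most exp(−4λω_x/η), independently for different x. There are at most 2^W sets of variables. Hence the erased weight reaches ρW with probability at most exp(W − 4λtW).

Now condition on U. For an unerased x, let L(x) be the set of labels contained in fewer than ηn_x/2 of its literals in U. For a given label, the number of such literals is a sum of independent indicators with mean ηn_x. So the label belongs to L(x) with probability at most exp(−ηn_x/8) ≤ exp(−2λω_x). These events are independent over all pairs (x,σ), and

E exp(λω_x|L(x)|) ≤ (1 + e^{−λω_x})^{|Σ|} ≤ e.

By Markov's inequality, Σ_x ω_x|L(x)| exceeds tW with probability at most exp(W − λtW). Each of the two failure probabilities is at most exp(−λtW/2) = exp(−tδΔW/64).

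Suppose neither failure occurs. By soundness, with probability at least 1/2 the sampler draws a test that avoids the erased variables and is refuted by L. All the drawn literals then lie in U with probability at least (δ/2)^{qℓ}. Conditioned on this, they are independent and uniform among the literals of their variables in U. A given label outside L(x) thus lies in L′(x) with probability at most e^{−ηℓ/2} ≤ 1/(2q|Σ|). With probability at least 1/2, therefore, L′(x) ⊆ L(x) for every variable of the test, and L′ refutes it. ∎

### 2.2 Three sources of sound systems

**Local functions.** Let G: {0,1}^N → {0,1}^M have each output read between 1 and q inputs, and let z¹,…,z^b ∈ {0,1}^M. The system Ψ(G,z) has a variable for each input position, with labels in {0,1}^b. A labeling thus specifies b inputs w¹,…,w^b. The test picks a uniform j ∈ [M] and checks that G(w^i)_j = z^i_j for all i.

If deg(x) outputs read position x, put ω_x = 1 + ⌊deg(x)·N/(qM)⌋. Then W ≤ 2N. The system is satisfiable whenever all z^i lie in the image of G.

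**Lemma 2.1.** *Let M ≥ 128tN and b = 2q⌈log(16tq)⌉ + 16. For uniformly random z¹,…,z^b, the system Ψ(G,z) is (t, 1/(16q))-sound with probability at least 1 − 2^{−N}.*

*Proof.* Consider erasures and lists as in the definition of soundness, and give the erased variables empty lists. Since deg(x) ≤ ω_x·qM/N, at most M/8 tests read an erased variable. For the same reason, the lists read by a test have total length at most 2tq on average. Call a test *short* if this total is at most 16tq. At most M/8 tests are not short.

For fixed lists, a short test has at most (16tq)^q ≤ 2^{b/2} choices of labels. It escapes refutation with probability at most 2^{−b/2}, independently of the other tests. The probability that M/4 short tests escape is at most

2^M·2^{−bM/8} ≤ 2^{−bM/16} ≤ 2^{−8btN}.

The lists have total length at most 2tN, so there are at most 2^{3tN}·2^{2btN} ≤ 2^{3btN} families of lists. A union bound finishes the proof. ∎

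**Projection games.** A projection game is a bipartite graph in which each edge e carries a map π_e from left labels to right labels. Its value is the largest fraction of edges that a labeling satisfies.

**Theorem 2.2** (Moshkovitz and Raz [18]; see [17] for the biregular form). *For s ≥ 1/polylog N, a 3SAT formula of size N reduces to a biregular projection game with N^{1+o(1)}·poly(1/s) edges and label sets of size 2^{poly(1/s)}. The value is 1 if the formula is satisfiable and at most s otherwise. The time is polynomial in the sizes of the graph and the label sets.*

**Lemma 2.2.** *View a projection game as a system whose tests are the edges and whose weights are the degrees. If its value is at most 1/(256t²), it is (t, 1/16)-sound.*

*Proof.* At most 1/8 of the edges meet an erased vertex, and at most 1/8 have lists of total length above 16t. Label each vertex at random from its list. Each remaining edge that is not refuted is then satisfied with probability at least 1/(64t²). Such edges therefore make up at most 1/4 of all edges. ∎

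**Tensor codes.** The next system is used only in Section 4.

**Lemma 2.3.** *Fix 0 < θ < 1. A 3SAT formula of size N reduces to a system with b ≤ N^θ, Wb ≤ N·polylog N, and q, 1/ρ ≤ polylog N, whose tests can be sampled and evaluated in polynomial time. The system is satisfiable if the formula is, and is (N,ρ)-sound otherwise.*

*Proof.* Apply Dinur's quasi-linear PCP theorem [7] and the standard reduction to five occurrences per variable [9]. This gives a formula ψ on N′ variables, with N ≤ N′ ≤ N·polylog N. It is satisfiable if the input is. Otherwise every assignment violates a constant fraction ε₀ of its clauses.

Let m = ⌈2/θ⌉ and h = ⌈N′^{1/m}⌉, and let F be a prime field of size p ∈ [2h,4h]. Identify the variables of ψ with distinct points of {0,…,h−1}^m ⊆ F^m. The variables of the system are the W = mp^{m−1} axis-parallel lines of F^m, each of weight 1. A label is a univariate polynomial of degree less than h. Since p^m = O(N′), the bounds on b and Wb hold for large N.

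Put s = ⌈7 log N⌉ and R = ⌈(s^m ln p + 3)/ε₀⌉. The test chooses multisets S₁,…,S_m, each of s independent uniform elements of F, and R independent uniform clauses. For every variable z of these clauses and every i ∈ [m], it reads all lines

(z₁,…,z_{i−1}, ∗, s_{i+1},…,s_m), where s_j ∈ S_j.  (1)

It accepts if the labels agree wherever two of these lines cross and the resulting values satisfy the R clauses. Here the value 1 means true and any other value means false. Thus q ≤ 3Rms^{m−1}. If ψ is satisfiable, the low-degree extension of a satisfying assignment passes every test.

For soundness, call a line *bad* if it is erased or its list is longer than N/ρ. At most 2ρW lines are bad. We exclude three events, each of probability at most 1/8.

*First, the test reads a bad line.* The variable in a given position of a random clause equals any given point with probability O(p^{−m}). Each line in (1) therefore equals any given line with probability O(1/W). It suffices to take 1/ρ to be a large constant times q.

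*Second, for some line in direction i that is not bad, two members of its list agree on S_i.* There are at most N⁶ pairs to consider, and each agrees with probability at most 2^{−s}.

Suppose the second event does not occur. Every function g: S₁×…×S_m → F then defines an assignment A_g as follows. To compute A_g(z), process the lines (1) in order of increasing i. On a line in direction i, the values at the positions S_i are already known: from g if i = 1, and from the lines in direction i − 1 otherwise. Select the unique member of the list with these values. The last line gives the value at z. If a line is bad or has no matching member, set A_g(z) to false.

*Third, some A_g satisfies all R clauses.* The assignments A_g do not depend on the choice of clauses, so this has probability at most p^{s^m}·e^{−ε₀R} < 1/8.

Suppose none of the three events occurs, yet some labels from the lists pass the test. Let g be the values that the lines in direction 1 give to the grid. By induction on i, these labels are exactly those selected in computing A_g. Then A_g satisfies the R clauses, a contradiction. ∎

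## 3. HARDNESS OF ASYMMETRIC k-CENTER

### The reduction

Our digraphs have a root and layers L₁,…,L_{r+1}. The root has an arc to each vertex of L₁. Each layer L_i with i ≤ r comes with a sampler, which returns a nonempty subset of L_i or ⊥.

For each vertex v of L_{i+1}, we run this sampler independently. If it returns a set, v receives an arc from each member. If it returns ⊥, then v receives an arc from the root and is called *void*. The distance d(u,v) is the shortest-path distance, truncated at r + 1. An instance can be padded by adding out-neighbors of the root.

For S ⊆ L₁, a non-root vertex is *S-free* if it is reachable neither from S nor from a void vertex. Every vertex counts as reachable from itself. Thus a vertex of L_{i+1} is S-free exactly when its draw is a set of S-free vertices.

**Proposition 3.1.** *Suppose that for every S ⊆ L₁ with |S| ≤ K, the last layer has an S-free vertex. Then every set of K centers has radius r + 1.*

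*Proof.* From each non-root center, follow arcs backwards until reaching L₁ or a void vertex. Let S be the set of endpoints in L₁, and let v ∈ L_{r+1} be S-free. No center other than the root reaches v. A path from the root to v avoids the void vertices, so it visits every layer. ∎

Fix positive integers β and C₀. For a large integer C = C(C₀), define

δ₁ = 1/2,  t_i = 2^{i+9}β/δ_i,  δ_{i+1} = 2^{−t_i^C}.

The reduction takes systems Ψ₁,…,Ψ_r whose parameters satisfy q_i, b_i, 1/ρ_i ≤ t_i^{C₀}. For a size parameter N, both W_i and the number of tests of Ψ_i must be at most N·t_i^{C₀}. In a *yes-instance* all the systems are satisfiable. In a *no-instance* each Ψ_i is (t_i,ρ_i)-sound. Put

k = max_i 2^{i+2}W_i⌈64b_i/δ_i⌉,  K = βk,  Δ_i = ⌊k/(2^{i+1}W_i)⌋.

Then

δ_iΔ_i ≥ 64b_i and k/2^{i+2} ≤ Δ_iW_i ≤ k/2^{i+1}.  (2)

For i ≤ r, layer L_i and its sampler are those of Section 2 for Ψ_i, t_i, ρ_i and Δ_i. The last layer has 2K/δ_{r+1} vertices.

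With δ = δ_i, Theorem 2.1 gives log(1/δ′) ≤ t_i^{O(C₀)}. We choose C so that δ′ ≥ δ_{i+1}.

### The size of the construction

We have t_{i+1} ≤ 2^{t_i^{C+1}}. The numbers u_i = t_i^{2C+2} therefore satisfy u_{i+1} ≤ 2^{u_i}, and so t_{r+1} ≤ tow(r + O(1)).

Layer i ≤ r has Δ_iW_it_i/ρ_i vertices, and k ≤ N·t_r^{O(1)}. Hence there is a constant c₀ = c₀(β,C₀) such that t_{r+1} ≤ tow(r+c₀) and

n ≤ N·tow(r+c₀).  (3)

The construction takes time polynomial in the right-hand side of (3).

### Analysis of the reduction

**Lemma 3.1 (Yes-Instance).** *In a yes-instance, k centers achieve radius 1.*

*Proof.* Take the root and, in each layer i ≤ r, the literals that are true under a satisfying labeling. By (2) these are at most 1 + k/2 ≤ k vertices. The root covers L₁ and the void vertices. By Theorem 2.1, the true literals cover the rest. ∎

**Lemma 3.2 (No-Instance).** *In a no-instance, with probability at least 0.99, every set of βk centers has radius r + 1.*

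*Proof.* For the analysis, give the vertices of L₁ independent uniform colors from [2K]. For a set Γ of K colors, let S(Γ) be the set of vertices with a color in Γ. Any K vertices of L₁ lie in some S(Γ), and there are at most 4^K choices of Γ.

Fix Γ, and call the S(Γ)-free vertices free. The vertices of L₁ are free independently with probability δ₁.

Suppose that, given the earlier layers, the vertices of L_i are free independently with probability at least δ_i. These events do not involve the hash functions of L_i, so Theorem 2.1 applies. Its failure probability is

2exp(−t_iδ_iΔ_iW_i/64) ≤ 2e^{−2K}

by (2). Unless it fails, the vertices of L_{i+1} are free independently with probability at least δ_{i+1}.

If all r steps succeed, the last layer lacks a free vertex with probability at most e^{−2K}. Summing over Γ, the total failure probability is at most (2r+1)(4/e²)^K. This is below 0.01, since K ≥ 2^{r+9}. Proposition 3.1 completes the proof. ∎

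**Theorem 3.1.** *Assume Hypothesis G. For every positive integer β there is a constant c with the following property. If r = r(n) is a positive integer with tow(r+c) ≤ n for all large n, then no (r,β)-approximation runs in time 2^{n/tow(r+c)}·poly(n).*

*Proof.* Compose G_N with itself along a binary tree of depth j_i = ⌈log(128t_i)⌉, as in [10]. This gives a function G^{(i)} with 2^{j_i}N outputs and locality q₀^{j_i} = t_i^{O(1)}. Let Ψ_i = Ψ(G^{(i)},z), with b_i as in Lemma 2.1 and separate strings z for each i. These systems meet the requirements of the reduction for some C₀ depending only on q₀.

Suppose the algorithm exists. For large n, put T = tow(r+c−1) ≤ log n and N = ⌊n/T⌋. If c > c₀, then by (3) the instance can be padded to exactly n vertices. Consider the distinguisher that receives all the strings z, builds the instance, and runs the algorithm. It accepts if it obtains at most βk centers of radius at most r.

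If the strings are outputs of the functions G^{(i)} on independent seeds, it accepts with probability at least 2/3 by Lemma 3.1. If they are uniform, it accepts with probability at most 0.01 + r2^{−N} by Lemmas 2.1 and 3.2.

For large c, generating all the strings takes at most T applications of G_N. A hybrid argument therefore gives a distinguisher for G_N with advantage at least 1/(2T) > 1/N. As a circuit it has size (n·2^{n/2^T})^{O(1)}. This is below 2^{γN} when c and n are large, which contradicts Hypothesis G. ∎

**Theorem 3.2.** *Assume the randomized ETH. For every positive integer β there is a constant c such that, for every ε > 0, no (log* n − c, β)-approximation runs in time 2^{n^{1−ε}}.*

*Proof.* Given a formula of size N₀, let r be the largest integer with tow(r+c₀) ≤ log N₀. Then r ≥ log* N₀ − c₀ − 2. Obtain Ψ_i from Theorem 2.2 with s = 1/(256t_i²), and apply Lemma 2.2.

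The size parameter is N = N₀^{1+o(1)}. After padding we have n = N₀^{1+o(1)}, and so r ≥ log* n − c₀ − 3. By Lemmas 3.1 and 3.2, an algorithm as in the statement, with c = c₀ + 3, would decide the formula in time 2^{o(N₀)}. ∎

### 3.1 Integrality Gap

The existence of k centers of radius 1 is expressed by the Boolean program

k − Σ_u y_u ≥ 0,  Σ_{u: d(u,v)≤1} y_u − 1 ≥ 0 for all v.  (4)

Its *Sum-of-Squares relaxation of degree D* asks for a linear functional Ẽ on polynomials modulo y_u² = y_u. It must satisfy Ẽ[1] = 1, Ẽ[f²] ≥ 0, and Ẽ[f²P] ≥ 0 for each constraint P ≥ 0, whenever the argument has degree at most D.

We use the theorem of Grigoriev [12] and Schoenebeck [21]; see [16] for the dependence on the density. There is an absolute constant C₁ such that the following holds for every fixed Λ ≥ 2. With probability 1 − o(1), a system of ΛN random 3XOR equations on N variables has such a functional of degree N/Λ^{C₁} that satisfies every equation. That is, Ẽ[χf] = 0 whenever χ is the indicator that an equation fails and χf is within the degree bound. We carry this functional through the reduction, in the manner of Tulsiani [23].

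**Theorem 3.3.** *For every positive integer β there is a constant c such that, for every fixed r ≥ 1 and all large n, some n-point instance has both of the following properties. The relaxation of (4) of degree ⌊n/tow(r+c)⌋ is feasible, and every set of βk centers has radius r + 1.*

*Proof.* Let N = ⌊n/tow(r+c₀)⌋. Let G^{(i)} consist of 128t_iN random parities of three bits, and let Ψ_i = Ψ(G^{(i)},z) with uniform strings z. By Lemmas 2.1 and 3.2, the second property holds with probability 0.99 − o(1).

Each string z defines a random 3XOR system on its own N bits. There are constantly many such systems, so with probability 1 − o(1) they all have functionals of degree D₀ = N/(128t_r)^{C₁}. Their product Ẽ is a functional of degree D₀ that satisfies all the equations.

Let b = max_i b_i. For each literal u, substitute for y_u the indicator that u is true, which is a function of at most b bits. Substitute 1 for the root and 0 for all other vertices. The budget constraint becomes a nonnegative constant. The constraint of the root, or of an out-neighbor of the root, becomes a square.

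Any other vertex v drew a hyperedge e from some test. Its constraint is y_v + P ≥ 0, where P = Σ_{u∈e} y_u − 1. Let χ be the indicator that this test fails. Both P and χ are functions of the same 3b or fewer bits. By Theorem 2.1, (1−χ)P is nonnegative, so it equals g² for a function g of those bits. Thus

y_v + P = y_v² + g² + χP.

Also, χ is a sum of multiples of the failure indicators of the test's equations. Hence Ẽ[f²(y_v+P)] ≥ 0 whenever the degree allows. The substitution therefore gives a feasible solution of degree Ω(D₀/b), which exceeds n/tow(r+c) for a suitable c. ∎

## 4. IMPLICATIONS FOR RADIUS TWO

With r = 2 and a sharper first layer, the same construction gives the exact exponent.

**Theorem 4.1.** *Assume the randomized ETH, and fix 0 < α < 1/2 and ε > 0. No algorithm running in time 2^{k^{1−α−ε}}·poly(n) finds, for all large k, at most αk ln k centers of radius less than 3·OPT on instances with OPT > 0. In particular, no polynomial-time algorithm does so.*

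*Proof.* For θ > 0, put α′ = (1+θ)³α and μ = (1+θ)/(1−α′). Since α < 1/2, we can fix θ so small that

μ(1−α−ε) < 1 and μα′ + θ < 1.  (5)

Fix an integer g ≥ 2 with g/(g−1) ≤ 1 + θ.

Given a formula of size N, apply Theorem 2.2 with s = (log N)^{−4}. Take disjoint copies of the game until the number κ of left vertices lies in [N^μ, 2N^μ]. We may assume that at each right vertex some label lies in the image of every incident projection, since otherwise the formula is unsatisfiable. Put

k = ⌊(1+θ)κ⌋,  K = ⌊αk ln k⌋,  β = (1+θ)α ln k.

Then K ≤ βκ.

*The first layer.* The vertices of L₁ are the pairs (a,σ) of a left vertex and a label. The sampler picks a uniform right vertex and g independent edges e₁,…,e_g at it, with left ends a₁,…,a_g. It also picks a uniformly random map f from the right labels to [g]. It returns the nonempty set

{(a_i,σ) : i ∈ [g] and f(π_{e_i}(σ)) = i}.

The κ pairs given by a satisfying labeling meet every such set.

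Suppose instead that the game has value at most s. Let S ⊆ L₁ with |S| ≤ K, and put L(a) = {σ : (a,σ) ∈ S} and m = ⌈gβ⌉. Each a_i is uniform, so Markov's inequality gives Σ_i|L(a_i)| ≤ m with probability at least 1/(m+1).

For i ≠ j, consider the event that L(a_i) and L(a_j) both have size at most m and their projections intersect. Its probability is at most m²s. To see this, label each left vertex at random from its list. Label each right vertex by choosing a random incident edge and projecting a fresh random member of the list at its other end. The expected value of this labeling is at least the probability of the event divided by m².

For large N we have g²m²s ≤ 1/(2m+2). So with probability at least 1/(2m+2), the g projected lists are pairwise disjoint and hold at most m labels in total. In that case the returned set misses S with probability at least (1−1/g)^m. The sampler therefore misses S with probability at least

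(1−1/g)^m/(2m+2) ≥ e^{−1−(1+θ)β}/(2m+2) ≥ k^{−α′}

for large N. Put δ = k^{−α′}.

*The second layer.* Take the system of Lemma 2.3, and let Δ = ⌊θκ/(2W)⌋. Then δΔ = Ω(N^{1+θ}/W) ≥ 64b. The number of sets S ⊆ L₁ of size at most K is at most e^H, for some H with k ≤ H ≤ k·polylog N. Put

t = ⌈128H/(δΔW)⌉ ≤ N^{μα′}·polylog N.

By (5) we have t ≤ N, so the system is (t,ρ)-sound when the formula is unsatisfiable. Let L₂ and its sampler be those of Section 2, with δ′ as in Theorem 2.1. Let L₃ have ⌈2H/δ′⌉ vertices.

*The gap.* If the formula is satisfiable, then 1 + κ + ΔW ≤ k centers achieve radius 1.

Otherwise, fix S. The vertices of L₂ are S-free independently with probability at least δ. By Theorem 2.1, L₃ has no S-free vertex with probability at most 2e^{−2H} + e^{−2H}. A union bound over S and Proposition 3.1 show that, with probability 1 − o(1), every set of K centers has radius 3.

*The running time.* By (5),

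ln(1/δ′) = O(qℓ ln(2/δ)) ≤ N^{μα′+θ}·polylog N = o(N).

Also qb = o(N). The instance thus has size 2^{o(N)} and can be built in that time. Again by (5), k^{1−α−ε} = o(N). The algorithm would therefore decide the formula in time 2^{o(N)}. ∎

## 5. MATCHING ALGORITHMS

We try each distance R as the value of OPT and return the best solution that respects the allowed number of centers. For a given R, we work in the digraph with an arc from u to v whenever d(u,v) ≤ R, including loops. Distances in this section are numbers of arcs. A vertex *dominates* its out-neighbors. For the correct R, some set O of at most k vertices dominates V.

We use the standard analysis of greedy Set-Cover. If a set of at most mκ elements, with m ≥ 1, has a fractional cover of value at most κ, then the greedy cover has size at most

κ(1 + ln m).  (6)

Indeed, the j-th last element to be covered is charged at most min(1, κ/j).

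The next lemma uses positive correlation in randomized rounding, as in Srinivasan [22]. We apply it only to the unknown optimal centers.

**Lemma 5.1.** *Let β ≥ 1, and suppose a given set Y is dominated by an unknown set O′ of at most κ vertices, where κ ≥ 1. In time exp(2κe^{−β})·poly(n) one can list sets of size at most (β + 3√β)κ such that, with probability at least 2/3, one of them dominates O′ ∩ Y.*

*Proof.* Compute a fractional dominating set y of Y with value at most κ. Select each vertex u independently with probability min(1, βy_u).

Each member of O′ ∩ Y is dominated with probability at least 1 − e^{−β}. These events are increasing, so by Harris's inequality they all hold with probability at least (1−e^{−β})^κ. By Bernstein's inequality, the size bound fails with probability at most e^{−9κ/4} ≤ (1−e^{−β})^κ/2. One trial thus succeeds with probability at least exp(−2κe^{−β})/2, and we repeat. ∎

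**Theorem 5.1.** *For every r ≥ 1, Asymmetric k-Center can be approximated within r + 9, using at most k centers, in randomized time 2^{k/tow(r)}·poly(n).*

*Proof.* The first and last steps below adapt the two phases of [20].

Start with Z = ∅. While there are a vertex x at distance more than 2 from Z and a vertex u that dominates all in-neighbors of x, add u to Z. Each addition dominates a member of O that Z did not dominate before, namely one that covers x. So the set O′ of members of O not dominated by Z has size at most κ = k − |Z|. If κ = 0, then Z has radius at most 2 and we are done.

Let Y be the set of vertices at distance more than 2 from Z, and let A be the set at distance more than 3. Then O′ dominates Y. The in-neighbors of any x ∈ A lie in Y, and no single vertex dominates them all. Hence x is within distance 2 of two members of O′. It follows that A has a fractional cover of value at most κ by balls of radius 1, and of value at most κ/2 by balls of radius 2.

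Apply Lemma 5.1 with β = tow(r), which takes time 2^{k/tow(r)}·poly(n). Every vertex of A is dominated by O′ ∩ Y. So we obtain a set D of at most 4·tow(r)·κ vertices that covers A within distance 2.

Now repeatedly discard the vertices of D outside A, and replace the rest by a greedy cover. Use balls of radius 1 for r rounds. Since 1 + ln(4·2^T) ≤ 4T for T ≥ 1, bound (6) gives |D| ≤ 4κ after these rounds. Then use balls of radius 2 for three rounds. By (6), the size of D falls to at most 1.54κ, then 1.07κ, and then 0.89κ.

Return Z ∪ D, which has at most k vertices. Every discarded vertex is within distance 3 of Z, and the last discarding precedes the last round. The radius is therefore at most 2 + r + 4 + 3 = r + 9. ∎

**Theorem 5.2.** *Radius 2·OPT can be achieved in randomized polynomial time with (1/2 + o(1))·k ln k centers, as k → ∞. For fixed 0 < α < 1/2 and ε > 0, and large k, it can be achieved with at most αk ln k centers in randomized time 2^{k^{1−α+ε}}·poly(n).*

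*Proof.* Any set that dominates O has radius at most 2. For the second claim we may assume ε < α. Apply Lemma 5.1 with Y = V and β = (α − ε/2) ln k.

For the first claim we balance two algorithms, much as Nelson [19] does for Set-Cover. If ln n ≥ √k, apply Lemma 5.1 with β = (ln k)/2. The time is e^{2√k}·poly(n), which is polynomial in n.

If ln n < √k, dominate V greedily, and then dominate the resulting set greedily. By (6), the number of centers is at most

k(1 + ln(1 + ln n)) ≤ (k ln k)/2 + O(k). ∎

## REFERENCES

[1] B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS 2017.

[2] B. Applebaum, Y. Ishai, E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. Computational Complexity, 2008.

[3] A. Archer. Two O(log* k)-approximation algorithms for the asymmetric k-center problem. IPCO 2001.

[4] L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022.

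[5] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, J. Naor. Asymmetric k-center is log* n-hard to approximate. STOC 2004. Journal version, with R. Krauthgamer: J. ACM, 2005.

[6] M. Cygan, Ł. Kowalik, M. Wykurz. Exponential-time approximation of weighted set cover. Information Processing Letters, 2009.

[7] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[8] I. Dinur, V. Guruswami, S. Khot. Vertex cover on k-uniform hypergraphs is hard to approximate within factor (k−3−ε). ECCC, 2002.

[9] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[10] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.

[11] P. Gopalan, V. Guruswami, P. Raghavendra. List decoding tensor products and interleaved codes. SIAM J. Computing, 2011.

[12] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science, 2001.

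[13] E. Halperin, G. Kortsarz, R. Krauthgamer. Tight lower bounds for the asymmetric k-center problem. ECCC TR03-035, 2003.

[14] B. Hemenway, N. Ron-Zewi, M. Wootters. Local list recovery of high-rate tensor codes and applications. FOCS 2017.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[16] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory of Computing, 2015.

[18] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. J. ACM, 2010.

[19] J. Nelson. A note on set cover inapproximability independent of universe size. ECCC, 2007.

[20] R. Panigrahy, S. Vishwanathan. An O(log* n) approximation algorithm for the asymmetric p-center problem. J. Algorithms, 1998.

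[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.

[22] A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. SIAM J. Computing, 1999.

[23] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC 2009.
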